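\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tab}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\err}{err}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{Derandomizing Uniform Convergence at Every Polynomial Rate\\ and Query Estimation Through Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of $s$ independent tuples from a table of size $N$ can estimate a whole class of queries at once, at a cost of $s\log N$ random bits. We show that this product can be replaced by a sum whenever independent sampling converges at a distribution-free polynomial rate. No bound on the VC-dimension or on covering numbers is assumed. Fix $0<\alpha\le1/2$ and let $s=d\eps^{-1/\alpha}+\eps^{-2}\log(1/\delta)$. We construct one efficient sampler that returns $O(s)$ points from $\log N+s^{1+o(1)}$ random bits. For \emph{every} class of $[-1,1]$-valued functions whose worst-case Rademacher averages on $k$ points are at most $(d/k)^\alpha$ for all $k$, the sample estimates all the means within $\eps$, with probability at least $1-\delta$. The sampler never sees the class. For constant $\delta$, small $\eps$ and large $N$, the number of bits is optimal up to the $o(1)$, and a randomly chosen sampler needs $\Omega(s\log N)$ bits. We also show that learnability alone is not enough. At fixed accuracy and confidence, samples of bounded size and $\log N+O(1)$ bits suffice for the rate $(\log k)^{-3-\eta}$, for any $\eta>0$, but they do not suffice for the rate $1/\log k$. The construction uses a locally decodable code to make symmetrization work for a highly dependent sample. We apply it to selectivities and aggregates of select-join queries.
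\end{abstract}

\section{Introduction}\label{sec:intro}
A query optimizer that keeps a small sample of the database needs that sample to be accurate for many queries simultaneously. Riondato, Akdere, \c{C}etintemel, Zdonik and Upfal~\cite{RACZU} obtained such a guarantee by bounding the VC-dimension of select-join queries. The theorem they invoke requires independent draws from the Cartesian product of the tables, so they add an index column whose purpose is to restore independence. In their experiments, ignoring this column works very well at small sample sizes, although the resulting sample is far from independent. This leads to a basic question. How much of the randomness of an independent sample does a uniform guarantee need?

We ask the question for all bounded function classes. Aggregates, similarity predicates and learned scoring functions need not have any useful VC-dimension, and later work on sampling turned to Rademacher averages~\cite{BM,RU}. These averages determine the distribution-free accuracy of independent sampling, up to a constant factor and a term of order $k^{-1/2}$ (Sect.~\ref{sec:rad}). A bound on them says that independent sampling works, and it supplies no further structure for a derandomization to use.

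Our main result, Thm.~\ref{thm:main}, is that no further structure is needed. Suppose that the worst-case Rademacher average on $k$ points is at most $(d/k)^\alpha$ for every $k$, where $\alpha\in(0,1/2]$ is fixed. The usual bound then asks for a number of independent points of order
\[
s=d\eps^{-1/\alpha}+\eps^{-2}\log(1/\delta)
\]
to reach error $\eps$ with probability $1-\delta$. We obtain the same guarantee, with $O(s)$ points, from
\[
\log N+s^{1+o(1)}
\]
random bits. The sampler depends only on $N,d,\alpha,\eps,\delta$. For fixed values of the last four parameters it is a list of $O(N)$ samples, written down before the data and the queries are known. Whatever the class turns out to be, all but a fraction $\delta$ of the listed samples are accurate for it.

Three lower bounds put this result in context. First, for small $\eps$, large $N$ and constant $\delta$, any such sampler of size $O(s)$ needs $\log N+\Omega(s)-O(\log s)$ bits (Thm.~\ref{thm:seed}). Second, in the same regime the probabilistic method saves at most a constant factor over independent sampling, and $o(s)$-wise independence does not imply the guarantee (Prop.~\ref{prop:random}). So the existence of our sampler is itself part of the result. Third, some restriction on the rate is necessary. Bounded size and $\log N+O(1)$ bits remain possible at the very slow rate $(\log k)^{-3-\eta}$ (Thm.~\ref{thm:slow}), but they are impossible at the rate $1/\log k$, even for a constant error (Thm.~\ref{thm:dini}).

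The main idea is to hide $k$ independent signs in a sample so that flipping any one of them turns a point of the sample into a uniformly random point of the domain. The error is then at most two Rademacher averages. A Reed--Muller code lets each sign control many symbols of a point, through its many disjoint recovery sets. This makes the seed short enough to be recycled at a total cost that tends to zero with $k$.

\paragraph{Outline.} Sect.~\ref{sec:prev} discusses earlier work, and Sect.~\ref{sec:prelim} gives the definitions and basic tools. The sampler is built in Sect.~\ref{sec:main} and applied to queries in Sect.~\ref{sec:app}. The lower bounds are in Sect.~\ref{sec:lower}.

\section{Related Work}\label{sec:prev}
Uniform convergence for independent samples goes back to Vapnik and Chervonenkis~\cite{VC}. The sample bound used in~\cite{RACZU} can be found in Li, Long and Srinivasan~\cite{LLS}. Deterministic constructions of $\eps$-approximations~\cite{Chazelle} inspect the range space, and their output is tailored to it. Goodrich and Ramos~\cite{GR} use bounded independence to construct approximations in parallel for range spaces with polynomially many ranges. Our classes can have $\exp(\eps^{-c})$ members that are pairwise $\eps$-far apart, and they are not available for inspection.

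Averaging samplers for a single function were introduced by Bellare and Rompel~\cite{BR} and are surveyed by Goldreich~\cite{Goldreich}. Expander walks give $s$ points from $\log N+O(s)$ bits, both for scalars~\cite{Gillman} and for matrices~\cite{GLSS}. Xun and Zuckerman~\cite{XZ} give near-optimal samplers in these two cases and propose other normed spaces as a direction for research. In those two cases the specialized samplers use fewer bits than ours. Thm.~\ref{thm:main} nearly attains the expander-walk bound in every norm in which the given vectors average out at a polynomial rate.

The closest results for general norms are the super-expanders of Lafforgue~\cite{Lafforgue} and of Mendel and Naor~\cite{MN}; see also~\cite{Oppenheim,dLdlS}. They need a hypothesis, such as nontrivial type or uniform convexity, on the whole normed space. Under such a hypothesis a contraction can be iterated. Our hypothesis concerns only the $N$ vectors being averaged. Their span is unrestricted, so a sampler cannot be improved just by iterating it.

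We use several known ideas. Composition of samplers is from~\cite{BR,Goldreich}. Lemma~\ref{lem:zigzag} is the zig-zag product of Reingold, Vadhan and Wigderson~\cite{RVW}, which was analyzed for general metrics in~\cite{MN}. Decoding Reed--Muller codes along lines is classical~\cite{Yekhanin}. The masking in Lemma~\ref{lem:gadget} was suggested by conditional disclosure of secrets~\cite{GIKM}, in particular by its amortization~\cite{AARV} and its connection with private information retrieval~\cite{LVW}. Bri\"et, Naor and Regev~\cite{BNR} and Bri\"et, Dvir and Gopi~\cite{BDG} relate locally decodable codes to the failure of cotype and to slow convergence of empirical means. Here the codes are used to construct samplers. The product argument in Sect.~\ref{sec:app} is the standard one for product range spaces~\cite{BCM}.

\section{Preliminaries}\label{sec:prelim}
All domains are finite, $[N]=\{1,\dots,N\}$, and $\log$ is to base $2$. We write $U_X$ for the uniform distribution on $X$ and $\mathbf{1}_x$ for the unit mass at $x$. The image of a signed measure $\mu$ under a map $\phi$ is $\phi(\mu)$. Bit strings are added coordinatewise modulo $2$. The letter $C$ denotes absolute constants.

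A \emph{class} on $X$ is a nonempty family $\cF$ of functions $X\to[-1,1]$. It defines the seminorm
\[
\|\mu\|_\cF=\sup_{f\in\cF}\Big|\sum_{x\in X}\mu(x)f(x)\Big|.
\]
In a database, $X$ is a table or a Cartesian product of tables, and $\cF$ has one function for each query. For an indicator function, the mean under $U_X$ is the selectivity of the query.

\subsection{Rademacher Averages}\label{sec:rad}
\begin{defn}
For $\sigma$ uniform in $\bits^k$, let
\[
\Rad_k(\cF)=\max_{x_1,\dots,x_k\in X}\ \E_\sigma\Big\|\frac1k\sum_{i=1}^k(-1)^{\sigma_i}\mathbf{1}_{x_i}\Big\|_\cF ,
\]
where the points may repeat. The class has \emph{rate} $\rho$ if $\Rad_k(\cF)\le\rho(k)$ for every $k\ge1$.
\end{defn}

If $\cF$ has rate $\rho$ and $\phi:Y\to X$ is any map, then $\{f\circ\phi:f\in\cF\}$ has rate $\rho$. We also use the following standard facts~\cite{BM,BLM}.
\begin{enumerate}
\item[(R1)] A class of indicators of VC-dimension at most $v$, with $v\ge1$, has $\Rad_k\le\sqrt{C_1v/k}$, for an absolute constant $C_1\ge1$.
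\item[(R2)] If a class has at most $M$ different restrictions to $x_1,\dots,x_k$, then the expectation in the definition is at most $\sqrt{2\ln(2M)/k}$.
\item[(R3)] The seminorm in the definition exceeds its expectation by $t$ with probability at most $e^{-kt^2/2}$.
\end{enumerate}

A rate is equivalent to a distribution-free guarantee for independent samples. Let $\Delta_k$ be the supremum, over distributions $P$ on $X$, of the expected $\|\cdot\|_\cF$-distance between $P$ and the empirical distribution of $k$ independent draws from $P$. Then
\[
\Delta_k/2\le\Rad_k(\cF)\le e\,(2\Delta_k+k^{-1/2}).
\]
The first inequality is symmetrization. For the second, draw $k$ times uniformly from the list $x_1,\dots,x_k$ and give the draws independent signs. By desymmetrization their average has expected seminorm at most $2\Delta_k+k^{-1/2}$. This average is $\frac1k\sum_j\zeta_j\mathbf{1}_{x_j}$, where the law of $(\zeta_j)$ is invariant under sign changes and $\E|\zeta_j|\ge(1-1/k)^{k-1}\ge1/e$. Jensen's inequality finishes the argument.

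\subsection{Samplers}
\begin{defn}
A \emph{sampler} for $X$ with $r$ \emph{seed bits} is a family of maps $S_\omega:I\to X$, one for each $\omega\in\bits^r$. Its \emph{size} is $|I|$. When $I=\bits^\ell$ we call $\ell$ its \emph{index length}. The empirical distribution of the sample with seed $\omega$ is $\bar S_\omega=S_\omega(U_I)$. The sampler is \emph{$(\rho,\eps,\delta)$-universal} if, for uniform $\omega$, every class $\cF$ on $X$ of rate $\rho$ satisfies
\[
\Pr\big[\|\bar S_\omega-U_X\|_\cF>\eps\big]\le\delta .
\]
\end{defn}

Fix $\rho$ and $\delta$, and put
\[
p=2+\ln(1/\delta),\qquad \rho_*(k)=\rho(k)+\sqrt{p/k}.
\]
For a random signed measure let $\|\mu\|_{\cF,p}=(\E\|\mu\|_\cF^p)^{1/p}$. Integrating (R3) shows that, for any fixed points and any class of rate $\rho$,
\begin{equation}\label{eq:rad}
\Big\|\frac1k\sum_{i=1}^k(-1)^{\sigma_i}\mathbf{1}_{x_i}\Big\|_{\cF,p}\le\rho_*(k).
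\end{equation}
The \emph{error} $\err(S)$ of a sampler is the supremum of $\|\bar S_\omega-U_X\|_{\cF,p}$ over all classes of rate $\rho$. By Markov's inequality, $S$ is $(\rho,\eps,\delta)$-universal if $\err(S)\le\eps/3$. By symmetrization and~\eqref{eq:rad}, taking $t$ independent uniform points of $\bits^w$ is a sampler with $tw$ seed bits and error at most $2\rho_*(t)$.

All our hybrid arguments rest on the next lemma.

\begin{lemma}[Substitution]\label{lem:subst}
Let $S$ be a sampler for $Y$ with uniform seed $\omega$. Let $W$ be a random variable independent of $\omega$ that determines a map $\phi_W:Y\to X$. For every random variable $\Xi$ and every class $\cF$ on $X$ of rate $\rho$,
\[
\big\|\,\E[\phi_W(\bar S_\omega)-\phi_W(U_Y)\mid\Xi]\,\big\|_{\cF,p}\le\err(S).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, removing the conditional expectation can only increase the left side. Now condition on $W$. The seed is still uniform, and $\{f\circ\phi_W:f\in\cF\}$ is a fixed class of rate $\rho$.
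\end{proof}

In particular samplers can be \emph{composed}. If $S'$ is a sampler for the index set of $S$, then $i\mapsto S_\omega(S'_{\omega'}(i))$, with independent seeds, has error at most $\err(S)+\err(S')$. Deleting output bits and adding unused index bits do not increase the error.

\section{Universal Samplers for Classes of Functions}\label{sec:main}
We first build a sampler that picks out a small part of its domain, using a seed that is not much longer than a point. We then recycle the seed until it is exactly one point of the domain, and finally we reduce the size of the sample.

\subsection{Sampling with a Locally Decodable Code}
A \emph{code} is specified by two powers of two $q=2^b$ and $h\ge2$, and an integer $m\ge2$ with $mh\le q$. We associate with it the numbers
\[
k=h^m,\qquad L=q^m,\qquad \Lambda=2^{11}qbL .
\]
Note that $k\le L$ and $\log k\le qb$.

Let $\F$ be the field with $q$ elements. Choose $h$ of its elements, and let $z_1,\dots,z_k\in\F^m$ be the points with all coordinates among them. For $\sigma\in\bits^k$, let $Q_\sigma$ be the polynomial of degree less than $h$ in each variable with $Q_\sigma(z_i)=\sigma_i$ for all $i$. Its total degree is at most $m(h-1)\le q-2$, so its values on any line sum to zero. Since the characteristic is two, its values on a line through $z_i$, with $z_i$ removed, sum to $\sigma_i$. For each $i$ these punctured lines are disjoint, and there are at least $L/q$ of them.

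Given an integer $v\ge1$, let $Z$ consist of $\lceil vq/L\rceil$ disjoint copies of $\F^m$, and regard $Q_\sigma$ as a function on $Z$. Then $|Z|\le vq+L$. For every $i\in[k]$ we can fix disjoint sets $M_{i1},\dots,M_{iv}\subseteq Z$, each of size $q-1$, such that
\begin{equation}\label{eq:decode}
\sum_{z\in M_{ij}}Q_\sigma(z)=\sigma_i\qquad\text{for all $\sigma$ and $j$.}
\end{equation}

Let $I=[k]\times\F^{v(q-1)}$. In an element $(i,\tau)$ of $I$ we label the coordinates of $\tau$, in a fixed order, by the elements of $M_{i1}\cup\dots\cup M_{iv}$. A seed is a pair $\omega=(\sigma,A)\in\bits^k\times\F^Z$, so it has at most $b(vq+2L)$ bits. Define $g_\omega:I\to\F^v$ by
\[
g_\omega(i,\tau)_j=\sum_{z\in M_{ij}}\big(A_z+Q_\sigma(z)\,\tau_z\big).
\]

\begin{lemma}\label{lem:gadget}
The sampler $x\mapsto(x,g_\omega(x))$ for $I\times\F^v$ has error at most $2\rho_*(k)$.
\end{lemma}

\begin{proof}
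Take uniform $T\in\F^Z$ and $\lambda\in\F^v$, independent of each other and of $\omega$. Set $R_z=A_z+Q_\sigma(z)T_z$. Then $\sigma,R,T,\lambda$ are also independent and uniform. For $i\in[k]$, define $\tau^i$ by $\tau^i_z=T_z+\lambda_j$ for $z\in M_{ij}$. This is well defined because the sets $M_{i1},\dots,M_{iv}$ are disjoint. For $\beta\in\bits$ define the point
\[
P_{i,\beta}=\Big((i,\tau^i),\ \Big(\beta\lambda_j+\sum_{z\in M_{ij}}R_z\Big)_{j\in[v]}\Big)\in I\times\F^v .
\]
These $2k$ points are functions of $(R,T,\lambda)$, so they are jointly independent of $\sigma$.

By~\eqref{eq:decode},
\[
g_\omega(i,\tau^i)_j=\sum_{z\in M_{ij}}\big(R_z+Q_\sigma(z)\lambda_j\big)=\sigma_i\lambda_j+\sum_{z\in M_{ij}}R_z .
\]
Consequently
\[
P_{i,\sigma_i}=\big((i,\tau^i),\,g_\omega(i,\tau^i)\big),\qquad
P_{i,1-\sigma_i}=\big((i,\tau^i),\,g_\omega(i,\tau^i)+\lambda\big).
\]
Given $\omega$ and $i$, the vectors $\tau^i$ and $\lambda$ are independent and uniform. So, given $\omega$ and for uniform $i$, the first point has the law $\bar S_\omega$ of the sample, and the second is uniform on $I\times\F^v$. Thus
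\[
\bar S_\omega-U_{I\times\F^v}
=\E\Big[\frac1k\sum_{i=1}^k(-1)^{\sigma_i}\big(\mathbf{1}_{P_{i,0}}-\mathbf{1}_{P_{i,1}}\big)\ \Big|\ \omega\Big].
\]
Remove the conditional expectation by Jensen's inequality. Then condition on $(R,T,\lambda)$ and apply~\eqref{eq:rad} to the points $P_{i,0}$ and to the points $P_{i,1}$.
\end{proof}

For large $v$ the seed is about $q$ times as long as the output of $g_\omega$. Without the code, that is, with one position for each bit of $\sigma$, the ratio would be $k$. Recycling the seed will multiply the error by this ratio, and $k\rho_*(k)$ is never small. With the code, $q$ can be polylogarithmic in $k$.

\begin{lemma}\label{lem:stretch}
For every code and every integer $w\ge16qb$, there is a sampler for $\bits^w$ with index length at most $w/8$, at most $2qw+64qbL$ seed bits, and error at most $64q\rho_*(k)$.
\end{lemma}

\begin{proof}
Let $v=\lfloor w/(16qb)\rfloor$ and $t=32q$. With independent seeds $\omega_1,\dots,\omega_t$, map $x\in I$ to
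\[
\big(g_{\omega_1}(x),\dots,g_{\omega_t}(x)\big).
\]
This string has $tvb\ge w$ bits, and we keep the first $w$. The index length is $\log k+v(q-1)b\le w/16+w/16$. The number of seed bits is at most $tb(vq+2L)\le2qw+64qbL$.

Replace the $t$ blocks by independent uniform blocks, starting from the last. For block $j$, apply Lemma~\ref{lem:subst} to the sampler of Lemma~\ref{lem:gadget} with seed $\omega_j$. Here $\Xi=(\omega_1,\dots,\omega_t)$, the variable $W$ consists of $\omega_1,\dots,\omega_{j-1}$ and the uniform blocks $y_{j+1},\dots,y_t$, and
\[
\phi_W(x,y)=\big(g_{\omega_1}(x),\dots,g_{\omega_{j-1}}(x),\,y,\,y_{j+1},\dots,y_t\big).
\]
Each of the $t$ replacements costs at most $2\rho_*(k)$.
\end{proof}

\subsection{Recycling the Seed}
\begin{defn}
A \emph{mixer} on $\bits^n$ is a sampler $G$ for $\bits^n$ with $n$ seed bits such that $\xi\mapsto G_\xi(a)$ is a bijection for every index $a$.
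\end{defn}

For example, $G_\xi(a)=\xi+a$ is a mixer with index length $n$ and error zero. Our aim is a mixer whose index length does not depend on $n$.

\begin{lemma}\label{lem:base}
For every code and every integer $\ell\ge\Lambda$, there is a mixer on $\bits^\ell$ with index length $\lfloor\ell/4\rfloor$ and error at most $Cq^2\rho_*(k)$.
\end{lemma}

\begin{proof}
Let $w=\lfloor\ell/(32q)\rfloor$, so that $w\ge64bL\ge16qb$. The sampler $S$ for $\bits^w$ from Lemma~\ref{lem:stretch} has $r\le3qw\le3\ell/32$ seed bits. Write $\xi\in\bits^\ell$ as $(\omega,y_1,\dots,y_t)$, where $\omega$ has $r$ bits and each $y_j$ has $w$ bits. The last block may be shorter, and there we truncate the output of $S$. We have $tw\le\ell+w$ and $t\le65q$. For $a\in\bits^r$ and indices $x_1,\dots,x_t$ of $S$, set
\[
H_\xi(a,x_1,\dots,x_t)=\big(\omega+a,\ y_1+S_\omega(x_1),\ \dots,\ y_t+S_\omega(x_t)\big).
\]
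For a fixed index this is a bijection, since we can recover first $\omega$ and then each $y_j$. The index length is at most $3\ell/32+(\ell+w)/8\le\ell/4$, and we pad it to $\lfloor\ell/4\rfloor$.

Replace the last $t$ output blocks by independent uniform blocks, starting from the end. For block $j$, let $W$ consist of $\omega+a$, the blocks $y_i+S_\omega(x_i)$ with $i<j$, the string $y_j$, and the uniform blocks after $j$. Because $a,y_1,\dots,y_j$ are independent uniform masks, $W$ is independent of $\omega$. Let $\phi_W(z)$ be the output with $y_j+z$ in block $j$. Lemma~\ref{lem:subst}, with $\Xi=\xi$, bounds the cost of the replacement by $\err(S)$. After all replacements the output is uniform given $\xi$. Hence $\err(H)\le65q\cdot64q\rho_*(k)$.
\end{proof}

\begin{lemma}\label{lem:zigzag}
Let $G$ be a mixer on $\bits^n$ with index length $\ell$, and let $H$ be a mixer on $\bits^\ell$ with index length $\ell'$. There is a mixer on $\bits^{n+\ell}$ with index length $2\ell'$ and error at most $\err(G)+2\err(H)$.
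\end{lemma}

\begin{proof}
On seed $(x,a)$ and index $(c,c')$, compute $a'=H_a(c)$ and output $(G_x(a'),H_{a'}(c'))$. For a fixed index this is a composition of three bijections.

Let $y$ and $y'$ be fresh uniform strings of $\ell$ bits. We apply Lemma~\ref{lem:subst} three times, always with $\Xi=(x,a)$. The pair $(G_x(a'),a')$ is uniform, so $W=G_x(a')$ is independent of the uniform seed $a'$ of $H$. We may therefore replace the output by $(G_x(a'),y')$, at cost $\err(H)$. Next, with seed $a$ and $W=(x,y')$, we replace it by $(G_x(y),y')$, again at cost $\err(H)$. Finally, with seed $x$ and $W=y'$, we replace it by a uniform pair, at cost $\err(G)$.
\end{proof}

\begin{lemma}\label{lem:recursion}
Let $\ell_0\ge8$. Suppose that for each $\ell\ge\ell_0$ there is a mixer on $\bits^\ell$ with index length $\lfloor\ell/4\rfloor$ and error at most $\kappa(\ell)$. Put
\[
K(\ell_0)=\sum_{j\ge0}\ \max\{\kappa(\ell):2^j\ell_0\le\ell<2^{j+1}\ell_0\}.
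\]
Then for every $N$ and $0<\eps\le1/2$ there is a sampler for $[N]$ with index length less than $2\ell_0$, at most $\log(N/\eps)+6$ seed bits, and error at most $2K(\ell_0)+\eps/12$.
\end{lemma}

\begin{proof}
Let $n$ be the least even integer with $2^n\ge12N/\eps$. Reduction modulo $N$ maps the uniform distribution on $\bits^n$ to within $\ell_1$-distance $N2^{-n}\le\eps/12$ of $U_{[N]}$. So it suffices to find a mixer on $\bits^n$ with index length less than $2\ell_0$ and error at most $2K(\ell_0)$.

If $n<2\ell_0$, use $\xi+a$. Otherwise let $\ell_1=n/2$ and $\ell_{j+1}=2\lfloor\ell_j/4\rfloor$ for $j\ge1$, and let $J$ be the last index with $\ell_J\ge\ell_0$. The number $n_0=n-(\ell_1+\dots+\ell_J)$ lies between $0$ and $\ell_1$. Start from the mixer $\xi+a$ on $\bits^{n_0}$, with its index padded to length $\ell_1$. Apply Lemma~\ref{lem:zigzag} with the given mixers on $\ell_1,\dots,\ell_J$ bits in turn. The result is a mixer on $\bits^n$ with index length $\ell_{J+1}<\ell_0$ and error at most $2\sum_{j=1}^J\kappa(\ell_j)$. Each interval in the definition of $K(\ell_0)$ contains at most one of $\ell_1,\dots,\ell_J$.
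\end{proof}

\subsection{General Classes}
We can now choose the codes and prove the main result.

\begin{thm}\label{thm:main}
Fix $0<\alpha\le1/2$. Let $d\ge1$ and $0<\eps,\delta\le1/2$, and put
\[
\rho(k)=(d/k)^\alpha,\qquad s=d\eps^{-1/\alpha}+\eps^{-2}\log(1/\delta).
\]
For every $N$ there is a $(\rho,\eps,\delta)$-universal sampler for $[N]$ of size $\lceil72^{1/\alpha}s\rceil$ with at most
\[
\log N+s\cdot2^{O_\alpha(\sqrt{\log s}\,\log\log s)}
\]
seed bits. The sample can be computed from the seed in time polynomial in $s$ and $\log N$.
\end{thm}

\begin{proof}
Since $p\le3\log(1/\delta)$ and $\alpha\le1/2$,
\begin{equation}\label{eq:rate}
\rho_*(k)\le3\eps\,(s/k)^\alpha\qquad\text{for }k\ge s.
\end{equation}
For $m\ge2$, consider the code with $h=2^m$ and with $q_m$ the least power of two that is at least $m2^m$. It has $k_m=2^{m^2}$ and $q_m\le2m2^m\le4^m$. The numbers $\Lambda_m$ increase with $m$, and $\log\Lambda_m=m^2+O(m\log m)$. Let $B$ be a large absolute constant and $m_0=\lceil\sqrt{\log s}+B/\alpha\rceil$. For $m\ge m_0$ we have $m^2-\log s\ge Bm/\alpha$, so~\eqref{eq:rate} gives
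\[
\rho_*(k_m)\le3\eps\,2^{-Bm}.
\]

\emph{First stage.} Put $\ell_0=\Lambda_{m_0}$. For $\Lambda_m\le\ell<\Lambda_{m+1}$, use Lemma~\ref{lem:base} with the $m$th code. This range of $\ell$ meets $O(m^2)$ of the intervals in Lemma~\ref{lem:recursion}. Hence
\[
2K(\ell_0)\le C\eps\sum_{m\ge m_0}m^2\,16^m\,2^{-Bm}\le\eps/12
\]
when $B$ is large enough. We obtain a sampler for $[N]$ with error at most $\eps/6$, index length less than $2\ell_0$, and at most $\log(N/\eps)+6$ seed bits.

\emph{Second stage.} From now on $q,b,L$ belong to the code $m_0$. While the index length $w$ is at least $16qb$, compose with the sampler for $\bits^w$ from Lemma~\ref{lem:stretch}. There are at most $\log(2\ell_0)=O(m_0^2)$ rounds. Each uses at most $4q\ell_0+64qbL\le5q\ell_0$ new seed bits. Together they add at most $C\eps\,m_0^2\,4^{m_0}2^{-Bm_0}\le\eps/12$ to the error.

\emph{Third stage.} Choose $t=\lceil72^{1/\alpha}s\rceil$ independent uniform indices. This uses at most $16qbt$ bits. By~\eqref{eq:rate} it adds at most $2\rho_*(t)\le\eps/12$ to the error.

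The total error is at most $\eps/3$, so the sampler is universal. The number of seed bits is $\log(N/\eps)+O(m_0^2q\ell_0+qbt)$. This has the stated form, because $1/\eps\le s$, $\log q=O_\alpha(\sqrt{\log s})$ and $\log\ell_0=\log s+O_\alpha(\sqrt{\log s}\log\log s)$.

Every code that we use has length polynomial in $s+\log N$ and can be encoded in polynomial time. One evaluation of the mixer in Lemma~\ref{lem:zigzag} calls $G$ only once. So each sample point is computed in polynomial time.
\end{proof}

By (R1), the case $\alpha=1/2$ includes all classes of bounded VC-dimension, with the usual sample size. The theorem also applies to any map $F$ from $[N]$ into the unit ball of a normed space of type $\tau\in(1,2]$ with constant $T$. Indeed, the functions $\varphi\circ F$, for $\varphi$ in the dual unit ball, form a class of rate $Tk^{-(1-1/\tau)}$.

With codes over smaller fields, the same construction tolerates much slower convergence.

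\begin{thm}\label{thm:slow}
Let $\rho(k)=B(\log2k)^{-3-\eta}$ with $B,\eta>0$, and let $0<\eps,\delta\le1/2$. For every $N$ there is a $(\rho,\eps,\delta)$-universal sampler for $[N]$ of size $O(1)$ with $\log N+O(1)$ seed bits. The constants depend only on $B,\eta,\eps,\delta$.
\end{thm}

\begin{proof}
Choose $0<\theta<1/2$ with $2/(1-\theta)\le2+\eta/2$. For large $b$, take the code with $q=2^b$, $h=2^{\lceil\theta b\rceil}$ and $m=q/h\ge q^{1-\theta}/2$. The numbers $\Lambda_b$ increase, $mb\le\log\Lambda_b\le2mb$, and the product $mb$ grows by a factor of at most $4$ when $b$ grows by one. So for $\Lambda_b\le\ell<\Lambda_{b+1}$ we have $mb\le\log\ell\le8mb$. It follows that
\[
\log k\ge\theta mb\ge\tfrac\theta8\log\ell,\qquad q\le(2m)^{1/(1-\theta)}\le(\log\ell)^{1/(1-\theta)}.
\]
Lemma~\ref{lem:base} now gives $\kappa(\ell)=O((\log\ell)^{-1-\eta/2})$, and therefore $K(\ell_0)\to0$ as $\ell_0\to\infty$. Choose $\ell_0$ with $2K(\ell_0)\le\eps/12$ and $t$ with $2\rho_*(t)\le\eps/12$. Compose the sampler of Lemma~\ref{lem:recursion} with $t$ independent indices, which take at most $2\ell_0t$ further bits. The error is at most $\eps/4$.
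\end{proof}

\section{Estimating Selectivities and Aggregates}\label{sec:app}
\subsection{The general scheme}
Let $\Tab_1,\dots,\Tab_u$ be tables of sizes $N_1,\dots,N_u$. A query is a function $f:\Tab_1\times\dots\times\Tab_u\to[-1,1]$, namely the indicator of its predicate multiplied by the normalized value being summed. We want the mean of $f$, with additive error $\eps$, for all $f$ in a class $\cF$.

If $\cF$ has rate $(d/k)^\alpha$, apply Thm.~\ref{thm:main} with $N=N_1\cdots N_u$. Each sampled point names one row of each table. These rows can be stored with a common index and used exactly as in~\cite{RACZU}. The whole sample is determined by the bits of one random point of the Cartesian product and $s^{1+o(1)}$ further bits.

\subsection{Building one sample for each table}
We can also omit the index column and run the query on the full product of the sampled tables. Let $\cF_j$ be the class of all functions on $\Tab_j$ obtained by choosing $f\in\cF$ and fixing one row of every other table.

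\begin{corol}\label{cor:join}
Suppose that every $\cF_j$ has rate $(d/k)^\alpha$, with $\alpha,d,\eps,\delta$ as in Thm.~\ref{thm:main}. Let
\[
s=d(u/\eps)^{1/\alpha}+(u/\eps)^2\log(u/\delta).
\]
From $\max_j\log N_j+s^{1+o(1)}$ random bits in total, one can choose $O_\alpha(s)$ rows of each table so that the following holds with probability at least $1-\delta$. The mean of every $f\in\cF$ on the product of the samples is within $\eps$ of its mean on the product of the tables.
\end{corol}

\begin{proof}
Apply Thm.~\ref{thm:main} to each table with parameters $\eps/u$ and $\delta/u$, using prefixes of the same seed. By the union bound, with probability at least $1-\delta$ the sample of every $\Tab_j$ has error at most $\eps/u$ on $\cF_j$. In that event, replace the tables by their samples one at a time. Step $j$ changes the mean of $f$ by an average of errors of functions in $\cF_j$, hence by at most $\eps/u$.
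\end{proof}

As an example, let each row $t$ of two tables carry a unit vector $a(t)$ of any dimension. A query selects rows of each table by a predicate from a class of VC-dimension at most $d_0$. It then joins $t_1$ with $t_2$ if $\langle a(t_1),Ma(t_2)\rangle\ge\theta$, where the query supplies $\theta\in[-1,1]$ and a matrix $M$ of operator norm at most one. The VC-dimension of these queries can grow with the dimension of the vectors.

Replace the threshold by a ramp that rises linearly from $0$ at $\theta-\gamma$ to $1$ at $\theta$, where $0<\gamma\le1$. The mean then lies between the selectivities for the thresholds $\theta$ and $\theta-\gamma$. With one row fixed, the affine functions inside the ramp have Rademacher average at most $2/\sqrt k$. The contraction principle~\cite{BM}, applied to the ramp and to $fg=((f+g)^2-(f-g)^2)/4$, shows that each $\cF_j$ has rate $\sqrt{d/k}$ with $d=O(d_0+\gamma^{-2})$. So Corollary~\ref{cor:join} applies with no dependence on the dimension.

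\section{Lower Bounds}\label{sec:lower}
Consider any sampler for $[N]$ with $r$ seed bits and size $t\le N/8$. Put $D=8t2^r/N$. Call a point \emph{heavy} if it occurs in more than $D$ of the $2^r$ samples, and \emph{light} otherwise. There are at most $N/8$ heavy points. If at least half of the entries of a sample are heavy, then the indicator of the heavy points has error at least $3/8$ on that sample. It remains to deal with samples in which at least half of the entries are light. We use the fact that a point of a shattered set of size $v$ lies in at least $2^{v-1}$ ranges.

For $d\ge1$ and $0<\alpha\le1/2$, let $\eps\le1/(4\sqrt{C_1})$ and put
\[
v_*=d\,(4\eps)^{-1/\alpha}/C_1\ \ge1 .
\]
By (R1), a class of indicators of VC-dimension at most $v_*$, multiplied by $4\eps$, satisfies
\begin{equation}\label{eq:scaled}
\Rad_k\le4\eps\min\{1,\sqrt{C_1v_*/k}\}\le4\eps\,(C_1v_*/k)^\alpha=(d/k)^\alpha .
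\end{equation}

\begin{thm}\label{thm:seed}
With these parameters, let $\rho(k)=(d/k)^\alpha$ and $\delta<1$. Every $(\rho,\eps,\delta)$-universal sampler for $[N]$ of size $t\le N/8$ has at least $\log N+v_*-\log t-4$ seed bits.
\end{thm}

\begin{proof}
Take as ranges the set of heavy points and, for each sample, the set of its light points. Every range has measure at most $1/8$, and every sample has at least half of its entries in some range. After multiplying the indicators by $4\eps$, every sample has error at least $3\eps/2$. By~\eqref{eq:scaled} and universality, the ranges must shatter a set of size $v>v_*\ge1$. Two heavy points cannot be shattered, so this set contains a light point. Hence $2^{v-1}\le D$, which gives the bound.
\end{proof}

For fixed $\alpha$ and constant $\delta$ we have $v_*=\Theta(s)$. The additive term in Thm.~\ref{thm:main} is therefore optimal up to the factor $s^{o(1)}$. The same scaled classes defeat two standard approaches.

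\begin{prop}\label{prop:random}
With the same parameters, let $v=\lfloor v_*\rfloor$.
\begin{enumerate}
\item[(a)] Form a sampler by listing $2^r$ samples, each of $t\le N/8$ independent uniform points. If $2^r\le(N/t^2)^v/100$, then with probability at least $0.9$ there is a class of rate $(d/k)^\alpha$ on which at least $90\%$ of the listed samples have error greater than $\eps$.
\item[(b)] For every $t$ there are a domain, a class of rate $(d/k)^\alpha$ on it, and a $v$-wise independent uniform sample of size $t$ whose error exceeds $\eps$ with probability at least $0.9$.
\end{enumerate}
\end{prop}

\begin{proof}
A family of sets in which distinct members share fewer than $v$ points has VC-dimension at most $v$. By~\eqref{eq:scaled}, it suffices to cover the samples by such a family of sets of measure at most $1/8$.

(a) Two given samples share $v$ distinct points with probability at most $(t^2/N)^v$. By the union bound and Markov's inequality, with probability at least $0.9$, at least $90\%$ of the samples share fewer than $v$ points with every other sample. Use their supports.

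(b) Let the domain be the plane over a field with at least $10t^2+v$ elements, and use the graphs of polynomials of degree less than $v$. Choose one such polynomial at random and evaluate it at $t$ independent uniform abscissas. When an abscissa repeats, use a fresh uniform ordinate instead. The points are uniform and $v$-wise independent, and with probability at least $0.9$ they all lie on one graph.
\end{proof}

Finally, we show that Thm.~\ref{thm:slow} cannot be extended to all rates that tend to zero.

\begin{thm}\label{thm:dini}
There is an absolute constant $c>0$ with the following property. Let $\rho$ be nonincreasing, with $\rho(k)\ge k^{-1/4}$ for all $k$ and
\[
\sum_{j\ge0}\rho(2^j)=\infty .
\]
Fix $t$ and $r_0$, and let $N$ be large enough. For every sampler for $[N]$ of size $t$ with at most $\log N+r_0$ seed bits, there is a class of rate $\rho$ on which \emph{every} sample has error at least $c$.
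\end{thm}

The rate $\rho(k)=3/\log(2k)$ satisfies these hypotheses.

\begin{proof}
Join two light points by an edge if they occur in a common sample, and leave the heavy points isolated. This graph has degree at most $\Delta=8t^22^{r_0}$. Write $\operatorname{dist}$ for its path distance, which may be infinite. By monotonicity $\sum_j\rho(16^j)=\infty$. So we can choose weights $0\le a_j\le\rho(16^j)$ with sum one, supported on finitely many $j\ge0$, all of which satisfy $2^j\ge\log(\Delta+1)$. The weights do not depend on $N$. For each light point $y$ let
\[
f_y(x)=\sum_{j:\ \operatorname{dist}(y,x)\le2^j}a_j .
\]
Let $\cF$ consist of these functions and the indicator of the heavy points.

The support of $f_y$ has size bounded independently of $N$, so its mean is at most $1/8$ for large $N$. If $y$ is a light point of a sample, then $f_y=1$ on all light points of that sample. Hence every sample has error at least $3/8$ on $\cF$.

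We claim that $\Rad_k(\cF)\le\rho(k)+Ck^{-1/4}$. Fix $x_1,\dots,x_k$. The indicator of the heavy points contributes at most $k^{-1/2}$. Split each $f_y$ into the terms with $16^j\le k$ and the terms with $16^j>k$.

A point lies in at most $(\Delta+1)^{2^j}$ balls of radius $2^j$. When $a_j>0$, these balls therefore have VC-dimension at most $1+2^j\log(\Delta+1)\le2\cdot4^j$. If $16^j\le k$, then (R1) bounds their Rademacher average by $\sqrt{2C_1}\,k^{-1/4}$. The weights sum to one, so the same bound holds for the first part of $f_y$.

The second part is $\psi(\operatorname{dist}(y,x))$, where $\psi(R)$ is the sum of the $a_j$ with $16^j>k$ and $R\le2^j$. Each of these weights is at most $\rho(k)$. So $\psi$ changes by at most $\rho(k)$ when its argument changes by a factor of at most two. Let $x^*$ be a point among $x_1,\dots,x_k$ nearest to $y$, at distance $R_0$. If $R_0$ is infinite, then $f_y$ vanishes on all the $x_i$. Otherwise the triangle inequality shows that
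\[
R_i=\max\{R_0,\operatorname{dist}(x^*,x_i)\}
\]
is within a factor two of $\operatorname{dist}(y,x_i)$. Replacing the second part by the vector $(\psi(R_i))_{i\le k}$ thus changes each coordinate by at most $\rho(k)$. This vector is a nonnegative combination, of total weight at most one, of indicators of balls centered at $x^*$. Balls centered at the points $x_1,\dots,x_k$ have at most $k^2$ different restrictions to these points. By (R2) they contribute at most $\sqrt{2\ln(2k^2)/k}\le Ck^{-1/4}$. This proves the claim.

Since $\rho(k)\ge k^{-1/4}$, dividing $\cF$ by $C+1$ gives a class of rate $\rho$. The theorem follows with $c=3/(8(C+1))$.
\end{proof}

\section{Conclusions}
Every distribution-free uniform convergence bound with a polynomial rate, for bounded functions, is attained up to a constant factor in the sample size by a sampler that knows only the domain size, the rate, and the desired accuracy and confidence. The sampler uses $\log N+s^{1+o(1)}$ random bits, which is close to optimal at constant confidence. Sample-based query estimation therefore needs neither independent rows nor a bounded VC-dimension. The results are asymptotic: the constants are large, and we have not evaluated the construction experimentally.

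Two gaps remain. We do not know whether $\log N+O(s)$ bits suffice. We also have not determined the exact rate at which $\log N+O(1)$ bits cease to suffice for samples of bounded size. For rates $(\log k)^{-\beta}$, the critical exponent lies between $1$ and $3$. The gap comes from the factor $q^2$ in Lemma~\ref{lem:base}, that is, from the number of queries of the locally decodable code.

\end{document}
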